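# Adaptive Treatment Choice, Mean Square Regret and the Cost of Learning under Partial Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner treats fractions of successive cohorts and learns by comparing treated and untreated members of the same cohort. The observed effect identifies the welfare effect up to a known error $k$. In a continuous-time Gaussian model with known variance $\sigma^2$, we study cumulative nonlinear regret, net of that of an oracle who knows the identified set. For mean square regret, unrestricted effects and $k=0$, we solve the infinite-horizon problem exactly. The unique minimax rule is an explicit function of the t-statistic, with risk about $2.68\sigma^2$ at every nonzero effect. For general $k$ and horizon $T$, the minimax loss is of order $\sigma^2(1+k^2T/\sigma^2)^{1/7}$. For $k>0$ and regret raised to a power $\alpha>1$ (with bounded effects if $\alpha>2$), the loss grows polynomially in $T$ if $\alpha<1+\sqrt2$ and logarithmically otherwise. The horizon-dependent rules that attain these rates also attain the sharp local coefficient of $\log T$ whenever zero is interior to the identified set.

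## 1 Introduction

A planner who treats only part of a population is also running an experiment. If the policy is repeated, today's treatment fraction determines how much is known tomorrow. Manski (2009) makes this point in his proposal for adaptive diversification under ambiguity, which applies a static minimax regret rule to each cohort in turn. A forward-looking planner would also count the value of the evidence that each allocation produces.

Mean square regret is a natural criterion for this question because its static optimal rules are always fractional. Kitagawa, Lee and Qiu (2022) show that, with point-identified welfare, the minimax rule treats a fraction $e^{2\lambda\hat t}/(1+e^{2\lambda\hat t})$, where $\hat t$ is the t-statistic and $\lambda\approx1.23$. Kitagawa, Lee and Qiu (2023) allow the welfare effect to differ from the estimable effect by up to $k$, and obtain the same form with a smaller $\lambda$. Both papers take the data as given.

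What should the planner do when the data come from her own earlier allocations, and how does partial identification change the cost of learning? We answer these questions in a Gaussian model with a continuous flow of cohorts. The loss is each cohort's worst-case nonlinear regret over the identified set, less the value attainable with knowledge of that set, accumulated up to a horizon $T$. We optimize over all adaptive rules.

Our first result is an exact solution. Let $A(z):=\phi(z)+z\Phi(z)$, where $\phi$ and $\Phi$ are the standard normal density and distribution function. With mean square regret, $k=0$, unrestricted effects and $T=\infty$, the unique minimax rule treats the fraction

$$
\psi(\hat t):=\frac{\sqrt{A(\hat t)}}{\sqrt{A(\hat t)}+\sqrt{A(-\hat t)}}. \tag{1.1}
$$

Its total risk is $c^*\sigma^2$ at every nonzero effect, where

$$
c^*:=2\int_{-\infty}^{\infty}\sqrt{A(z)A(-z)}\,dz\approx2.68 .
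$$

The same number is the exact minimax value in two further cases: when $k>0$ and $k^2T/\sigma^2$ is small, and when $k=0$, $T=\infty$, effects are bounded and cohorts are discrete but sufficiently small.

Our second result shows that any fixed $k>0$ eventually changes the problem. The minimax loss under mean square regret grows like $T^{1/7}$. If regret is raised to a power $\alpha>1$, with effects bounded when $\alpha>2$, the rate is

$$
T^{(1+2\alpha-\alpha^2)/(3\alpha+1)}\ \text{ if }\alpha<1+\sqrt2,\qquad \log T\ \text{ if }\alpha\ge1+\sqrt2 .
$$

The polynomial cost comes from identified sets that barely contain zero. The oracle then gives almost everyone the same treatment, so imitating it produces almost no evidence. When zero is a fixed interior point of the identified set, the cost is logarithmic, and we find its sharp coefficient. Table 1 summarizes the results for mean square regret.

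| Minimax mean square regret | Data given | Data generated by the rule (this paper) |
|---|---|---|
| Point identification | logistic rule, $\lambda\approx1.23$ | rule (1.1), total loss $c^*\sigma^2$ |
| Partial identification | logistic rule, $\lambda<1.23$ | order $T^{1/7}$ globally; $\sigma^2\log T$ locally at interior states |

*Table 1: Static and adaptive treatment choice with mean square regret.*

Our work relates to two literatures. Static treatment choice under partial identification is studied in finite samples by Manski (2007), Stoye (2012), Yata (2021) and Montiel Olea, Qiu and Stoye (2023), and asymptotically by Kido (2023) and Montiel Olea, Qiu and Stoye (2026). Hayashi (2008) axiomatizes powers of regret.

In the bandit literature, Adusumilli (2025) characterizes optimal rules for mean regret through a partial differential equation that is solved numerically. The closest criterion to ours is that of Qu, Namkoong and Zeevi (2025). They sum the squares of *posterior expected* regret over an infinite horizon and characterize the Bayes rule by a Bellman equation. We square the regret in the true state and solve the minimax problem. Our argument minimizes loss per unit of information, an idea that also underlies information-directed sampling (Russo and Van Roy, 2018). Costs proportional to the squared drift appear in sequential testing in Lerche (1986). The uniqueness proof adapts the method of Blyth (1951), and the logarithmic lower bound uses the van Trees inequality in the manner of Goldenshluger and Zeevi (2009). To our knowledge, the minimax rule (1.1), the exponent $1/7$ and the threshold $1+\sqrt2$ are new.

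Section 2 describes the model, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Setup

Cohorts arrive at unit rate up to a horizon $T\in(0,\infty]$, and the planner treats a fraction $\delta_s$ of cohort $s$. We use the parameter space of Kitagawa, Lee and Qiu (2023). The effect on the observed outcome is $\theta_e$, while the effect that matters for welfare satisfies

$$
\theta_t\in I(\theta_e):=[\theta_e-k,\theta_e+k]
$$

for a known $k\ge0$. For example, $\theta_e$ may concern a short-run outcome and $\theta_t$ an outcome that is not observed within the horizon. Treating a fraction $d$ yields regret $Reg(d,\theta_t):=\theta_t(\mathbf 1\{\theta_t\ge0\}-d)$.

Write $\iota(d):=d(1-d)$. In a cohort of size $\Delta$ with Gaussian outcomes of variance $\sigma^2$, the difference in means is $N(\theta_e,\sigma^2/(\Delta\iota(d)))$. We take these within-cohort contrasts to be the data, as is appropriate when each cohort has its own unknown baseline. Their precision-weighted sum is a Brownian motion with drift $\theta_e$, observed at the accumulated precision. Accordingly, let $W$ be a standard Brownian motion and put

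$$
X_u:=\theta_eu+W_u,\qquad Z_u:=X_u/\sqrt u,\qquad N_u:=W_u/\sqrt u .
$$

Here $Z_u$ is the t-statistic at precision $u$. Let $(\mathcal F_u)$ be the right-continuous filtration generated by $X$ and an independent randomization device. We define rules by a time change, as in Mandelbaum (1987).

**Definition 2.1.** An *adaptive rule* is a $[0,1]$-valued process $\delta=(\delta_s)$ such that each

$$
U_s:=\sigma^{-2}\int_0^s\iota(\delta_{s'})\,ds'
$$

is an $(\mathcal F_u)$-stopping time, and $\delta$ is progressively measurable with respect to $(\mathcal F_{U_s})$. The rule has *cohort size* $\Delta$ if it is constant on each interval $[j\Delta,(j+1)\Delta)$.

We often specify a rule through the fraction $d_u\in(0,1)$ used at precision $u$. If $(d_u)$ is progressively measurable and $S(u):=\sigma^2\int_0^u dv/\iota(d_v)$ is finite, then $U=S^{-1}$ and $\delta_s=d_{U_s}$ define an adaptive rule. For $F\ge0$,

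$$
\int_0^{S(u)}F(\delta_s)\,ds=\sigma^2\int_0^u\frac{F(d_v)}{\iota(d_v)}\,dv. \tag{2.1}
$$

Fix $\alpha>1$; mean square regret is the case $\alpha=2$. An oracle who knows $\theta_e$ attains

$$
r(\theta_e):=\min_{d\in[0,1]}\max_{\theta_t\in I(\theta_e)}Reg(d,\theta_t)^\alpha=\left(\frac{(k^2-\theta_e^2)_+}{2k}\right)^\alpha,
$$

with $r=0$ if $k=0$. The *cumulative loss* of a rule and the *minimax value* are

$$
L_T(\delta,\theta_e):=\int_0^T\Big\{\max_{\theta_t\in I(\theta_e)}\mathbb E_{\theta_e}\big[Reg(\delta_s,\theta_t)^\alpha\big]-r(\theta_e)\Big\}\,ds,
$$

$$
V(T,k,b):=\inf_\delta\sup_{|\theta_e|\le b}L_T(\delta,\theta_e),
$$

where $b=\infty$ means that $\theta_e$ is unrestricted. The integrand is nonnegative by Jensen's inequality. If $k=0$ and $\alpha=2$, then $L_T$ is total mean square regret.

**Remark 2.1.** The definition allows the worst-case $\theta_t$ to vary across cohorts. Our lower bounds use only constant $\theta_t$, so all results also hold with the maximum outside the integral.

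**Remark 2.2 (Scaling).** Changing $\sigma$ only changes the unit of time. Replacing $X_u$ by $X_{c^2u}/c$ multiplies $(\theta_e,k,b)$ by $c$, divides $(T,\Delta)$ by $c^2$, and multiplies the loss by $c^{\alpha-2}$. For $k>0$ we may therefore set $\sigma=1$ and $k=1/2$, replace $T$ by $\bar T:=4k^2T/\sigma^2$, and multiply the resulting loss by $\sigma^2(2k)^{\alpha-2}$.

## 3 Minimax optimal rules

### 3.1 The point-identified problem

Let $\delta^*$ be the rule with $d_u=\psi(Z_u)$, where $\psi$ is given by (1.1).

**Theorem 3.1.** *Let $\alpha=2$ and $k=0$.*

*(i) $L_\infty(\delta^*,\theta_e)=c^*\sigma^2$ for every $\theta_e\ne0$.*

*(ii) If $T=\infty$ or $b=\infty$, then $V(T,0,b)=c^*\sigma^2$ and $\delta^*$ is minimax optimal.*

*(iii) If $T=b=\infty$, every minimax optimal rule equals $\delta^*$ at almost every $s$, almost surely.*

*Proof.* See Appendix A. ∎

The solution is explicit because the treatment fraction affects how fast evidence arrives but not what the evidence says. With an infinite horizon, every rule with finite weighted risk eventually observes the whole path of $X$. A Bayes rule therefore minimizes loss per unit of precision at each point of that path. Rule (1.1) does so for the scale-invariant weight $d\theta_e/|\theta_e|$.

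**Remark 3.1 (Comparison with static rules and Thompson sampling).** By (A.1) below, the logistic rule with slope $\lambda>0$ has total risk $\sigma^2e^{2\lambda^2}/(2\lambda^2)$. Repeating the static minimax rule thus costs about $6.8\sigma^2$, or two and a half times the optimum. At $\hat t=1$ it treats 92% of the cohort, whereas $\delta^*$ treats 78%. The best logistic rule has $\lambda=1/\sqrt2$ and risk $e\sigma^2$, within 1.5% of the optimum.

Thompson sampling with a flat prior, $d_u=\Phi(Z_u)$, has infinite total risk at every $\theta_e\ne0$. This follows from (A.1) because $A(z)\Phi(-z)/\Phi(z)\sim1/|z|$ as $z\to-\infty$.

### 3.2 Two problems with the same minimax value

**Theorem 3.2.** *Let $\alpha=2$. There is an absolute constant $\kappa>0$ such that the following hold.*

*(i) $V(T,k,\infty)\ge c^*\sigma^2$ for all $T<\infty$ and $k\ge0$, with equality if $k^2T\le\kappa\sigma^2$.*

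*(ii) Let $k=0$, $T=\infty$ and $b<\infty$. If $b^2\Delta\le\kappa\sigma^2$, the minimax value over rules with cohort size $\Delta$ is exactly $c^*\sigma^2$.*

*Proof.* See Appendix A. ∎

Both values are attained by perturbations of (1.1) that are given in the proof. Part (i) resembles Stoye's (2012) finding that slight ambiguity leaves the static mean regret rule unchanged, although here it is the value that is unchanged. Part (ii) shows that $c^*$ does not depend on the ability to revise the fraction continuously.

### 3.3 The partially identified problem

Define

$$
\gamma:=\frac{1+2\alpha-\alpha^2}{3\alpha+1},\qquad
\rho(T):=\begin{cases}T^\gamma,&1<\alpha<1+\sqrt2,\\ \log T,&\alpha\ge1+\sqrt2.\end{cases}
$$

We construct a two-stage rule $\delta^T$ in the units $\sigma=1$, $k=1/2$. Put $p:=\theta_e+1/2$. The identified set is then $[p-1,p]$, and the oracle treats the fraction $p$ when $p\in[0,1]$. Let

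$$
\hat p_u:=X_u/u+\tfrac12,\qquad \hat q_u:=\min\{\hat p_u,1-\hat p_u\},
$$

$$
a:=\frac{\alpha+1}{2\alpha},\qquad \eta:=\frac{3\alpha}{6\alpha+2},\qquad y:=\sqrt{8\log T}.
$$

*Exploration stage.* Set

$$
e_u:=\max\Big\{\tfrac12\min\big[(1+u)^{-a}\exp(\sqrt u\,\hat q_u),\ (1+u)^{-1/2}\big],\ \ \hat q_u-u^{-\eta}\Big\}. \tag{3.1}
$$

Use $d_u=e_u$ if $\hat p_u\le1/2$, and $d_u=1-e_u$ otherwise. Continue until the precision reaches

$$
\tau:=\inf\{u\ge1:\hat q_u\ge4y/\sqrt u\}.
$$

*Tracking stage.* Relabel the treatments if necessary so that $q:=\hat p_\tau\le1/2$. Restart $s$, $U$ and $X$ at zero. Let $\Pi$ be the projection onto $[q/2,3q/2]$, and define

$$
Y_s:=\int_0^{U_s}\frac{dX_u+du/2}{\iota(d_u)},\qquad \beta(x):=\frac{(\alpha-1)(2x-1)}{2\iota(x)^2},\qquad n:=q^3s .
$$

For a constant $K$ depending only on $\alpha$, chosen in Lemma B.4, use

$$
\delta_s=\begin{cases}q/2,&n<K,\\[2pt]
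\Pi\Big(\dfrac{Y_s}s+\dfrac{\beta(\Pi(Y_s/s))}s-Kqn^{-3/2}\Big),&n\ge K.\end{cases} \tag{3.2}
$$

This stage is well defined. In the precision clock, $(s,Y_s)$ solves a stochastic differential equation whose coefficients are first constant and then bounded and Lipschitz.

**Theorem 3.3.** *(i) Let $\alpha>1$ and $0<k\le b\le\infty$, with $b<\infty$ if $\alpha>2$. There is a constant $C$, depending only on $\alpha$ and, if $\alpha>2$, on $b/k$, such that whenever $C\le\bar T<\infty$,*

$$
C^{-1}\sigma^2k^{\alpha-2}\rho(\bar T)\ \le\ V(T,k,b)\ \le\ \sup_{|\theta_e|\le b}L_T(\delta^T,\theta_e)\ \le\ C\sigma^2k^{\alpha-2}\rho(\bar T).
$$

*(ii) For $\alpha=2$, there is an absolute constant $C$ such that, for all $k\ge0$ and $T<\infty$,*

$$
C^{-1}\sigma^2\Big(1+\frac{k^2T}{\sigma^2}\Big)^{1/7}\le V(T,k,\infty)\le C\sigma^2\Big(1+\frac{k^2T}{\sigma^2}\Big)^{1/7}.
$$

*Proof.* See Appendix A. ∎

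**Remark 3.2 (Comparison with Kitagawa, Lee and Qiu, 2023).** In the static problem, the least favorable values of $\theta_e$ lie within $1.23$ standard errors of zero. The polynomial lower bound here comes instead from $\theta_e$ near $\pm k$.

For intuition, compare $p=0$ with $p=\varepsilon$. Treating a fraction $d$ well below $\varepsilon$ costs $d^\alpha$ per cohort in the first state, and an amount of order $\varepsilon^{\alpha+1}$ in the second. The states cannot be distinguished unless $Td\varepsilon^2$ is at least of order one. Balancing these quantities gives $\varepsilon=T^{-\alpha/(3\alpha+1)}$ and a loss of $T^\gamma$. A larger $\alpha$ makes a small experiment on many cohorts relatively cheaper, and at $\alpha=1+\sqrt2$ this cost ceases to be polynomial.

Away from that boundary, the same rules are optimal including the constant. For $|\theta_e|<k$, put

$$
\Lambda(\theta_e):=\sigma^2\,\frac{\alpha(\alpha-1)}2\left(\frac{k^2-\theta_e^2}{2k}\right)^{\alpha-2}.
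$$

**Theorem 3.4.** *Fix $\alpha>1$, $k>0$ and $\sigma$, and let $T\to\infty$.*

*(i) If $|\theta_e|<k$, then $L_T(\delta^T,\theta_e)\le(\Lambda(\theta_e)+o(1))\log T$. If $|\theta_e|>k$, then $L_T(\delta^T,\theta_e)=O(1)$.*

*(ii) If $|\theta_e|<k$, then for every $\zeta>0$,*

$$
\liminf_{T\to\infty}\ \inf_\delta\ \sup_{|\theta-\theta_e|\le\zeta}\frac{L_T(\delta,\theta)}{\log T}\ \ge\ \Lambda(\theta_e).
$$

*Proof.* See Appendix A. ∎

**Remark 3.3.** For mean square regret, $\Lambda=\sigma^2$, whatever the width and position of the identified set. A more balanced oracle allocation makes estimation errors more costly, but it also produces evidence faster. These effects cancel exactly when $\alpha=2$.

## 4 Conclusion

When treatment fractions generate the evidence, mean square regret gives a point-identified bandit problem with a closed-form minimax solution. Partial identification makes the cost of learning unbounded. It is logarithmic at interior states, and polynomial in the worst case exactly when $1<\alpha<1+\sqrt2$, among the powers $\alpha>1$ studied here.

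For large $k^2T/\sigma^2$, we have determined the global minimax value only up to constants. Its leading constant remains open. Our lower bounds also assume that only within-cohort comparisons are informative. The exact value when outcomes can be compared across cohorts is a separate problem.

## Appendix A. Proofs of main results

Throughout the appendices, $\sigma=1$, $N$ is a standard normal variable and $x_-:=\max\{-x,0\}$. The constants in $\lesssim$ and $O(\cdot)$ depend only on $\alpha$ unless stated otherwise. Put $h(z):=\sqrt{A(-z)/A(z)}$, so that $\psi=1/(1+h)$.

### Proof of Theorem 3.1

#### Proof of statement (i)

Consider a rule with odds $(1-d_u)/d_u=H(u,Z_u)$, where $H(u,-z)=1/H(u,z)$. Since $(1-d)^2/\iota(d)=(1-d)/d$, equation (2.1), symmetry and the substitution $m=|\theta|\sqrt u$ give, for $\theta\ne0$,

$$
L_\infty(\delta,\theta)=\theta^2\int_0^\infty\mathbb E\,H(u,|\theta|\sqrt u+N)\,du=2\int_0^\infty m\,\mathbb E\,H\Big(\frac{m^2}{\theta^2},m+N\Big)\,dm. \tag{A.1}
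$$

If $H$ does not depend on $u$, this equals $2\int H(z)A(z)\,dz$, because $A(z)=\int_0^\infty m\phi(z-m)\,dm$. Taking $H=h$ gives $c^*$.

The rule is well defined whenever $H\lesssim h$. Indeed, $1/\iota(d_u)=2+H+1/H$ has bounded expectation under $\mathbb P_0$ by Lemma B.1, so $S(u)<\infty$ almost surely. The measures $\mathbb P_\theta$ are equivalent on $\mathcal F_u$, so the same holds for every $\theta$.

#### Proof of statement (ii)

We use $\pi_M$, $P_u$, $Q_u$ and $B_M$ from Lemma B.2. For $P,Q>0$ and $d\in[0,1]$,

$$
P(1-d)^2+Qd^2=2\sqrt{PQ}\,\iota(d)+\big(\sqrt P(1-d)-\sqrt Q\,d\big)^2, \tag{A.2}
$$

and the left side is at least $\min\{P,Q\}/2$.

Fix $u$. Apply (A.2) when $U_T\ge u$, and the latter bound when $U_T<u$. Lemma B.2(i) then shows that every rule satisfies

$$
\int L_T\,d\pi_M\ \ge\ \mathbb E_0\min\Big\{\int_0^u2\sqrt{P_vQ_v}\,dv,\ \ \frac T2\min_{v\le u}\min\{P_v,Q_v\}\Big\}.
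$$

The right side does not depend on the rule. By monotone convergence it tends to $B_M$ as $T\to\infty$ and then $u\to\infty$. Lemma B.2(ii) gives $B_M/\pi_M(\mathbb R)\to c^*$ as $M\to\infty$.

By Remark 2.2, it follows that for each $\zeta>0$ there are $M$ and $T_0$ such that

$$
\inf_\delta\ \sup_{ce^{-M}\le|\theta|\le ce^M}L_T(\delta,\theta)\ge c^*-\zeta\qquad\text{for all }c>0\text{ and }T\ge T_0/c^2. \tag{A.3}
$$

Take $c$ small if $T=\infty$, and $c$ large if $b=\infty$. Statement (i) supplies the matching upper bound.

#### Proof of statement (iii)

Suppose $\sup_\theta L_\infty(\delta,\theta)\le c^*$. On $\{U_\infty<\infty\}$, the integrand in Lemma B.2(i) is bounded away from zero along each path. Hence $U_\infty=\infty$, $\mathbb P_0$-almost surely. By (A.2) and Lemma B.2,

$$
\mathbb E_0\int_0^\infty\Big(\sqrt{P_{U_s}}\,(1-\delta_s)-\sqrt{Q_{U_s}}\,\delta_s\Big)^2ds\ \le\ c^*\pi_M(\mathbb R)-B_M\ \longrightarrow\ 0
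$$

as $M\to\infty$. For $u>0$, equation (B.2) shows that $(P_u,Q_u)\to(A(Z_u),A(-Z_u))/(u\phi(Z_u))$. Also $P_0=Q_0\to\infty$.

Fatou's lemma now gives, almost everywhere, $\delta_s=\psi(Z_{U_s})$ when $U_s>0$, and $\delta_s=1/2$ when $U_s=0$. Since $\iota(1/2)>0$, we have $U_s>0$ for all $s>0$. Thus $dU_s=\iota(\psi(Z_{U_s}))\,ds$.

A change of variables yields $S(U_s)=s$, where $S$ is the clock of $\delta^*$. So $\delta=\delta^*$ almost everywhere under $\mathbb P_0$. Equivalence on each $\mathcal F_u$ extends this to every $\mathbb P_\theta$. ∎

### Proof of Theorem 3.2

We use the constants $D_2>0>D_0$ of Lemma B.1. For a given odds function $H$, write $L^H(\theta)$ for the quantity (A.1).

#### Proof of statement (i)

For $|\theta_e|\ge k$ we have $r=0$, so the loss is at least the loss with $k=0$. The lower bound follows from (A.3) with $c$ large.

For the upper bound, take

$$
H(u,z)=h(z)\exp\big(-\min\{\sqrt u,1\}\tanh z\big).
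$$

Dominated convergence in (A.1), justified by (B.1), gives $|\theta|(L^H(\theta)-c^*)\to-2D_2$ as $|\theta|\to\infty$. Choose $\theta_0>0$ such that $L^H(\theta)\le c^*-D_2/|\theta|$ for $|\theta|\ge\theta_0$.

Let $k\le k_0:=\min\{\theta_0,D_2/(3c^*)\}$ and $T=T_1:=c^*/(4\theta_0^2)$. For $|\theta|\ge\theta_0$,

$$
L_T\le\Big(1+\frac k{|\theta|}\Big)^2L^H(\theta)\le\Big(1+\frac{3k}{|\theta|}\Big)\Big(c^*-\frac{D_2}{|\theta|}\Big)\le c^* .
$$

For $|\theta|<\theta_0$, we have $L_T\le4\theta_0^2T_1=c^*$. Scaling extends the conclusion to all $k^2T\le k_0^2T_1$.

#### Proof of statement (ii)

The lower bound is Theorem 3.1(ii). For the upper bound, take

$$
H(u,z)=h(z)\exp(\omega_u\tanh z),\qquad \omega_u:=\min\{u^{-1/2},1\}.
$$

Dominated convergence gives $(L^H(\theta)-c^*)/|\theta|\to2D_0$ as $\theta\to0$. Choose $b_0\le1$ such that $L^H(\theta)\le c^*-|D_0\theta|$ for $0<|\theta|\le b_0$.

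Treat half of the first cohort. For each later cohort, use the odds $H(v,Z_v)$, where $v$ is the precision at the start of that cohort. The first cohort adds precision $\Delta/4$, and each later one adds at most $\Delta/4$. Hence, at precision $u\ge\Delta/4$, the value $v$ in use lies in

$$
K_u:=[\max\{u/2,u-\Delta/4\},\,u].
$$

By symmetry, let $0<\theta\le b_0$. Let $\Delta\le1$. The loss is at most

$$
\frac{\theta^2\Delta}4+\theta^2\int_{\Delta/4}^\infty\mathbb E_\theta\sup_{v\in K_u}H(v,Z_v)\,du .
$$

Put $\bar N:=\sup_{u/2\le v\le u}|N_v|$, whose law does not depend on $u$. For $v\in K_u$, the mean value theorem and (B.1) give

$$
|H(v,Z_v)-H(u,Z_u)|\lesssim e^{-\theta\sqrt{u/2}}\,e^{\bar N^2/3}\,\big(|Z_u-Z_v|+|\omega_u-\omega_v|\big).
$$

The last factor is at most

$$
\theta(\sqrt u-\sqrt v)+\frac{|W_u-W_v|}{\sqrt u}+(1+\bar N)\big(1-\sqrt{v/u}\big),
$$

whose supremum over $K_u$ has $L^4$ norm $O(\sqrt{\Delta/u})$.

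By Borell's inequality, the absolute supremum $\bar N$ of a continuous centered Gaussian process with unit variances on a compact interval satisfies $\mathbb Ee^{c\bar N^2}<\infty$ for every $c<1/2$. Thus $e^{\bar N^2/3}\in L^{4/3}$. Hölder's inequality bounds the loss by

$$
L^H(\theta)+\frac{\theta^2\Delta}4+C\theta^2\int_0^\infty\sqrt{\Delta/u}\;e^{-\theta\sqrt{u/2}}\,du\ \le\ c^*-|D_0|\theta+C'\theta\sqrt\Delta .
$$

This is at most $c^*$ when $\Delta$ equals a sufficiently small absolute constant $\Delta_0$. Scaling extends the conclusion to all $b^2\Delta\le b_0^2\Delta_0$. ∎

### Proof of Theorems 3.3 and 3.4

Set $k=1/2$, and write $\mathbb P^p$ and $\mathbb E^p$ for the law and expectation at $p=\theta_e+1/2$. Regret is largest at an endpoint of $[p-1,p]$. Therefore

$$
L_T=\int_0^T\max_{j=0,1}\mathbb E^p\ell_j(\delta_s)\,ds,
$$

where

$$
\ell_0(d):=(1-p)_+^\alpha d^\alpha-r,\qquad \ell_1(d):=p_+^\alpha(1-d)^\alpha-r,\qquad r=\iota(p)_+^\alpha .
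$$

In these units, $\Lambda=\tfrac12\alpha(\alpha-1)\iota(p)^{\alpha-2}$. Put

$$
\nu:=2+\frac1\alpha-\alpha,\qquad \varepsilon:=T^{-\alpha/(3\alpha+1)},
$$

and take $T$ large enough that $\varepsilon\le1/2$. Then $T\varepsilon^{\alpha+1}=\varepsilon^{-\nu}=T^\gamma$, and $\nu>0$ exactly when $\alpha<1+\sqrt2$. Considering $\nu>0$ and $\nu\le0$ separately shows that, for each fixed $x>-\nu$,

$$
T^\gamma+p^{-\nu}+p^x\log T\lesssim\rho(T)\qquad\text{for }\varepsilon\le p\le1, \tag{A.4}
$$

with a constant that may also depend on $x$.

#### Step 1: Upper bounds

By symmetry, assume $p\le1/2$. Call the switch *bad* if $\tau\le T$ and $|\hat p_\tau-p|>\hat q_\tau/4$. A bad switch implies $|N_\tau|\ge y+p_-$. For $p\ge0$ this follows from $\hat q_\tau\ge4y/\sqrt\tau$. For $p<0$, use also $\hat p_\tau\ge\hat q_\tau$ and $\tau\ge1$.

The Brownian maximal inequality on dyadic intervals gives

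$$
\mathbb P^p(\text{bad})\le2(1+\log_2T)\,e^{-(y+p_-)^2/4}\le2(1+\log_2T)\,T^{-2}e^{-p_-^2/4}.
$$

Since $\ell_j\le(1+p_-)^\alpha$, bad switches contribute $O(1)$ to $L_T$.

If the switch occurs before time $T$ and is not bad, then $|p-q|\le q/4$, and in particular $p>0$. The relabeled parameter satisfies the same inequality. Conditionally on $\mathcal F_\tau$, Lemma B.4 therefore applies. Integrating its bound shows that the tracking stage contributes at most

$$
\min\big\{Cp^{\alpha+1}T,\ \ \Lambda\log T+Cp^{\alpha-2}\big\}. \tag{A.5}
$$

This is $O(\rho(T))$. For $p\le\varepsilon$ use the first entry, and for $p\ge\varepsilon$ use the second with (A.4) and $x=\alpha-2$.

Splitting each expectation $\mathbb E^p\ell_j(\delta_s)$ according to the stage, we find that $L_T$ is at most the sum of $O(1)$, the term (A.5) when $p>0$, and the exploration costs $C_0+C_1$ of Lemma B.3. That lemma gives Theorem 3.4(i) and the upper bound in Theorem 3.3(i). Its term $|p|^{\alpha-2}\mathbf 1\{p\le-1\}$ is bounded if $\alpha\le2$ or $b<\infty$.

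#### Step 2: The polynomial lower bound

Suppose a rule has loss at most $cT\varepsilon^{\alpha+1}$ at both $p=0$ and $p=\varepsilon$, where $c\le2^{-\alpha-1}$. Let $\bar\delta:=T^{-1}\int_0^T\delta_s\,ds$.

At $p=0$, Jensen's inequality gives $\mathbb E^0\bar\delta\le c^{1/\alpha}\varepsilon^{1+1/\alpha}$. Hence

$$
\mathbb E^0U_T\le T\,\mathbb E^0\bar\delta\le c^{1/\alpha}\varepsilon^{-2}.
$$

On $\mathcal F_{U_T}$, the Kullback–Leibler divergence is $\mathrm{KL}(\mathbb P^0\,\|\,\mathbb P^\varepsilon)=\varepsilon^2\mathbb E^0U_T/2$. The inequalities of Markov and Pinsker yield

$$
\mathbb P^\varepsilon(\bar\delta>\varepsilon/4)\le4c^{1/\alpha}+\tfrac12c^{1/(2\alpha)}. \tag{A.6}
$$

At $p=\varepsilon$, convexity gives $\ell_1(d)\ge\alpha\varepsilon^\alpha(1-\varepsilon)^{\alpha-1}(\varepsilon-d)$, so $\mathbb E^\varepsilon\bar\delta\ge\varepsilon/2$. The bound on $\ell_0$ gives $\mathbb E^\varepsilon\bar\delta^\alpha\le2\varepsilon^\alpha$. By Hölder's inequality,

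$$
\frac\varepsilon2\le\mathbb E^\varepsilon\bar\delta\le\frac\varepsilon4+2\varepsilon\,\mathbb P^\varepsilon(\bar\delta>\varepsilon/4)^{1-1/\alpha}.
$$

As $\alpha>1$, this contradicts (A.6) when $c$ is small. Thus $V\gtrsim T^\gamma$.

#### Step 3: The local lower bound

Fix $p_0\in(0,1)$ and write $\Lambda_0$ for the corresponding value of $\Lambda$. Let $J\subset(0,1)$ be a small closed interval centered at $p_0$. For $p\in J$, define

$$
f(d,p):=p\,\ell_0(d)+(1-p)\,\ell_1(d).
$$

Direct differentiation gives $f(p,p)=f_d(p,p)=0$ and $f_{dd}(p_0,p_0)=2\Lambda_0\iota(p_0)$. Moreover, $f_{dd}$ is bounded away from zero on $(0,1)\times J$. With $\Pi_J$ the projection onto $J$, it follows that

$$
f(d,p)\ge c_J(d-p)^2,\qquad f(d,p)\ge m_J(\Pi_Jd-p)^2,
$$

where $c_J>0$ and $m_J:=\tfrac12\min_{J\times J}f_{dd}$.

Let $\pi$ be a smooth density on $J$ that vanishes at the endpoints and has finite Fisher information $\mathcal I$. Write $\bar{\mathbb E}$ for the joint expectation over $p\sim\pi$ and the data.

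The score for $p$ on $\mathcal F_{U_s}$ is $W_{U_s}$, which has mean zero and variance $\mathbb E^pU_s$. Integration by parts gives

$$
\bar{\mathbb E}\big[(\Pi_J\delta_s-p)(W_{U_s}+\pi'(p)/\pi(p))\big]=1 .
$$

The Cauchy–Schwarz inequality then yields the van Trees bound

$$
\bar{\mathbb E}(\Pi_J\delta_s-p)^2\ge\frac1{\bar{\mathbb E}U_s+\mathcal I}.
$$

It suffices to consider rules with $\sup_JL_T\le2\Lambda_0\log T$. For these, $\bar{\mathbb E}\int_0^T(\delta_s-p)^2ds\le C_J\log T$. Since $\iota$ is 1-Lipschitz,

$$
\bar{\mathbb E}U_s\le s\max_J\iota+\sqrt{C_Js\log T}.
$$

Restricting the integral to $s\ge(\log T)^2$, we obtain, uniformly over such rules,

$$
\sup_JL_T\ \ge\ m_J\int_{(\log T)^2}^T\frac{ds}{\bar{\mathbb E}U_s+\mathcal I}\ \ge\ \Big(\frac{m_J}{\max_J\iota}-o(1)\Big)\log T .
$$

The ratio $m_J/\max_J\iota$ tends to $\Lambda_0$ as $J$ shrinks. This proves Theorem 3.4(ii). Taking $p_0=1/2$ also gives the logarithmic lower bound in Theorem 3.3(i).

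#### Step 4: Theorem 3.3(ii)

For large $\bar T$, the claim is part (i). For bounded $\bar T$ and $k>0$, the upper bound follows because $V$ is nondecreasing in $T$, and the lower bound is Theorem 3.2(i). The case $k=0$ is Theorem 3.1(ii). ∎

## Appendix B. Additional technical results

Let $\mu_z$ be the probability law on $m>0$ with density $m\phi(z-m)/A(z)$, and write $\mu_z(F)$ for the mean of $F(m)$ under it. Put $w(z):=\sqrt{A(z)A(-z)}=h(z)A(z)$.

**Lemma B.1.** *For all $m\ge0$ and $x\in\mathbb R$,*

$$
h(m+x)+|h'(m+x)|\lesssim\exp(-m+x^2/3). \tag{B.1}
$$

*Moreover, $D_j:=\int_0^\infty m^j\,\mathbb E[h(m+N)\tanh(m+N)]\,dm$ satisfies $D_2>0>D_0$.*

*Proof.* As $z\to\infty$, $A(z)\sim z$ and $A(-z)\sim\phi(z)/z^2$. Since $A'=\Phi$, we also have $|(\log h)'(z)|\lesssim1+|z|$. Up to polynomial factors, $h$ therefore decays like $e^{-z^2/4}$ at $+\infty$ and grows like $e^{z^2/4}$ at $-\infty$. Hence $h(z)+|h'(z)|\lesssim\exp(-z+0.3z_-^2)$. This implies (B.1), because $(m+x)_-\le|x|$.

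By Fubini's theorem and the evenness of $w$,

$$
D_j=\int_0^\infty w(z)\tanh z\,\big[\mu_z(m^{j-1})-\mu_{-z}(m^{j-1})\big]\,dz .
$$

For $z>0$, the ratio $d\mu_z/d\mu_{-z}\propto e^{2zm}$ is strictly increasing in $m$. The bracket is thus positive for $j=2$ and negative for $j=0$. ∎

For the next lemma, let $g(x):=(1-|x|/M)_+$, and define the finite measure $\pi_M(d\theta):=g(\log|\theta|)^2\,d\theta/|\theta|$. Put

$$
P_u:=\int_{\theta>0}\theta^2e^{\theta X_u-\theta^2u/2}\,\pi_M(d\theta),\qquad Q_u:=\int_{\theta<0}\theta^2e^{\theta X_u-\theta^2u/2}\,\pi_M(d\theta).
$$

Both processes are positive and continuous on $[0,\infty)$. Let $B_M:=\mathbb E_0\int_0^\infty2\sqrt{P_uQ_u}\,du$.

**Lemma B.2.** *Let $\alpha=2$ and $k=0$.*

*(i) For every rule and every $T$,*

$$
\int L_T\,d\pi_M=\mathbb E_0\int_0^T\big[P_{U_s}(1-\delta_s)^2+Q_{U_s}\delta_s^2\big]\,ds .
$$

*(ii) $0\le c^*\pi_M(\mathbb R)-B_M\lesssim1/M$.*

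*Proof.* The stopping time $U_s\le s/4$ is bounded. The likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_0$ on $\mathcal F_{U_s}$ is therefore $\exp(\theta X_{U_s}-\theta^2U_s/2)$. Tonelli's theorem gives (i).

Apply (i) to $\delta^*$. By Theorem 3.1(i), (A.2) and (2.1),

$$
\Gamma:=c^*\pi_M(\mathbb R)-B_M=\mathbb E_0\int_0^\infty\Big(\sqrt{P_uh(Z_u)}-\sqrt{Q_u/h(Z_u)}\Big)^2du\ \ge0 .
$$

Write $z=Z_u$ and $x=\frac12\log u$, and let $G(z,x):=\|g(\log m-x)\|_{L^2(\mu_z)}$. Substituting $m=|\theta|\sqrt u$ gives

$$
P_u=\frac{A(z)G(z,x)^2}{u\phi(z)},\qquad Q_u=\frac{A(-z)G(-z,x)^2}{u\phi(z)}. \tag{B.2}
$$

Under $\mathbb P_0$, $Z_u$ has density $\phi$. Since $du/u=2\,dx$,

$$
\Gamma=2\iint w(z)\,[G(z,x)-G(-z,x)]^2\,dx\,dz .
$$

The triangle inequality in $L^2(\mu_z)$, together with $\int[g(v-x)-g(-x)]^2dx\le v^2\|g'\|_2^2$, yields

$$
\int[G(z,x)-g(-x)]^2\,dx\le\|g'\|_2^2\;\mu_z(\log^2m).
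$$

Consequently,

$$
\Gamma\le8\|g'\|_2^2\int w(z)\mu_z(\log^2m)\,dz=\frac{16}M\int_0^\infty m\log^2m\;\mathbb E\,h(m+N)\,dm .
$$

The last integral is finite by (B.1). ∎

**Lemma B.3 (Exploration stage).** *Let $k=1/2$ and $p\le1/2$, and define*

$$
C_j:=\mathbb E^p\int_0^{T\wedge S(\tau)}\ell_j(\delta_s)_+\,ds .
$$

*Then $C_0+C_1\lesssim\rho(T)+|p|^{\alpha-2}\mathbf 1\{p\le-1\}$. For fixed $p>0$, $C_0+C_1=o(\log T)$. For fixed $p<0$, $C_0+C_1$ is bounded in $T$.*

*Proof.* We use (2.1) throughout. Let $\mathcal G_u:=\{|\hat p_u-p|\le u^{-\eta}\}=\{|N_u|\le u^{1/2-\eta}\}$. Since $\eta<1/2$,

$$
\int_0^\infty(1+u)\,\mathbb E^p\big[e^{|N_u|};\mathcal G_u^c\big]\,du\lesssim1. \tag{B.3}
$$

*Step 1: Time spent far from the oracle, for $0<p\le1/2$.* Since $\hat q_u\ge p-|N_u|/\sqrt u$,

$$
\frac1{\iota(d_u)}\le\frac2{e_u}\le4(1+u)^ae^{-p\sqrt u+|N_u|}+4(1+u)^{1/2}. \tag{B.4}
$$

Call $u$ *regular* if $u\ge u_p:=(4/p)^{1/\eta}$ and $\mathcal G_u$ holds. At a regular $u$, the second entry of (3.1) is at least $p/2$, while the first is at most $p/4$. Hence

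$$
|d_u-p|\le2u^{-\eta},\qquad 1/\iota(d_u)\le4/p .
$$

By (B.3) and (B.4), the expected calendar time spent at nonregular $u$ is at most a constant times

$$
p^{-2-2a}+u_p^{3/2}+1\lesssim p^{-3-1/\alpha}. \tag{B.5}
$$

If $u\ge64y^2/p^2$ and $\tau>u$, then $|N_u|>p\sqrt u/2$. Thus $\mathbb E^p\tau\lesssim y^2/p^2$. Jensen's inequality gives

$$
\mathbb E^p\int_0^\tau\mathbf 1\{u\text{ regular}\}\frac{|d_u-p|}{\iota(d_u)}\,du\lesssim p^{-3+2\eta}(\log T)^{1-\eta}. \tag{B.6}
$$

Both $\ell_j$ vanish at $d=p$ and are $\alpha$-Lipschitz. So (B.5) and (B.6) prove the claim for fixed $p>0$, and the uniform bound for $p\ge1/4$.

*Step 2: The cost $C_1$.* If $p\le0$, then $\ell_1=0$. If $p>0$, then $\ell_1\le\alpha p^{\alpha+1}$ and $\ell_1$ is $\alpha p^\alpha$-Lipschitz. For $p\le\varepsilon$, this gives $C_1\le\alpha T^\gamma$. For $p\ge\varepsilon$, (B.5) and (B.6) give

$$
C_1\lesssim p^{-\nu}+p^{\alpha-3+2\eta}\log T .
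$$

Because $\alpha-3+2\eta=\alpha-2-1/(3\alpha+1)>-\nu$, inequality (A.4) yields $C_1\lesssim\rho(T)$.

*Step 3: The cost $C_0$, for $-1\le p\le1/4$.* For every $p\le1/2$, we have $\ell_0(d)_+\le(1-p)^\alpha d^\alpha\mathbf 1\{d>p\}$ and

$$
\frac{d_u^\alpha}{\iota(d_u)}\le\begin{cases}2d_u^{\alpha-1},&\hat p_u\le1/2,\\ 2(1+u)e^{|N_u|},&\text{always.}\end{cases} \tag{B.7}
$$

For the second bound, note that $\hat p_u>1/2$ implies $1-d_u=e_u$ and $\sqrt u\,\hat q_u\ge-|N_u|$.

By (B.3) and (B.7), those $u$ for which $u^{-\eta}>1/4$ or $\mathcal G_u$ fails contribute $O(1)$. At all other $u$, we have $\hat p_u\le1/2$ and $\hat q_u-u^{-\eta}\le p$. Then $d_u>p$ forces $d_u$ to equal the first entry of (3.1). This implies $p\sqrt u<1/2$, and hence

$$
d_u\le(1+u)^{-a}e^{|N_u|}.
$$

Since $a(\alpha-1)=1-\nu/2$, the range $u\le\varepsilon^{-2}$ contributes at most a constant times

$$
\int_0^{\varepsilon^{-2}}(1+u)^{-1+\nu/2}\,du\lesssim\rho(T).
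$$

The range $u>\varepsilon^{-2}$ occupies calendar time at most $T$. It therefore contributes at most a constant times

$$
T\,\mathbb E\sup_{u\ge\varepsilon^{-2}}u^{-a\alpha}e^{\alpha|N_u|}\ \le\ T\varepsilon^{2a\alpha}\sum_{j\ge0}2^{-ja\alpha}\;\mathbb E\sup_{1\le v\le2}e^{\alpha|N_v|}\ \lesssim\ T^\gamma .
$$

Here we used Brownian scaling and $2a\alpha=\alpha+1$.

*Step 4: The cost $C_0$, for $p<0$.* If $\hat p_u\le0$, then $d_u\le e^{p\sqrt u+|N_u|}$. If $\hat p_u>0$, then $|N_u|>|p|\sqrt u$. Since $\mathbb E[e^{|N|};|N|>x]\lesssim e^{-x}$, inequality (B.7) gives

$$
C_0\lesssim(1+|p|)^\alpha\int_0^\infty\Big[e^{-(\alpha-1)|p|\sqrt u}+(1+u)e^{-|p|\sqrt u}\Big]du\lesssim(1+|p|)^\alpha(p^{-2}+p^{-4}).
$$

This proves the claim for fixed $p<0$ and the uniform bound for $p\le-1$. ∎

**Lemma B.4 (Tracking stage).** *Let $k=1/2$. There are constants $K\ge1$ and $C$, depending only on $\alpha$, such that whenever $0<q\le1/2$ and $|p-q|\le q/4$, rule (3.2) satisfies*

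$$
\max_{j=0,1}\mathbb E^p\ell_j(\delta_s)\le\begin{cases}Cq^{\alpha+1},&n<K,\\ \Lambda/s+Cq^{\alpha+1}n^{-3/2},&n\ge K.\end{cases}
$$

*Both bounds are $O(q^{\alpha+1})$.*

*Proof.* If $n<K$, then $\delta_s=q/2<p$, so $\ell_0\le0$ and $\ell_1\le\alpha p^{\alpha+1}$. Now let $n\ge K$. Implied constants below do not depend on $K$.

*Step 1: Moments of $\delta_s-p$.* On $[q/2,3q/2]$ we have $\iota\ge q/8$, $|\beta|\lesssim q^{-2}$ and $|\beta'|\lesssim q^{-3}$. The process $Y_s-ps$ is a continuous martingale with quadratic variation $\int_0^sds'/\iota(\delta_{s'})\le8s/q$. Thus $\xi_0:=Y_s/s-p$ has mean zero. By the Burkholder–Davis–Gundy inequality, $\|\xi_0\|_4\lesssim qn^{-1/2}$.

Write $\delta_s=\Pi(p+\xi)$, where

$$
\xi:=\xi_0+\frac{\beta(\Pi(p+\xi_0))}s-Kqn^{-3/2}.
$$

Since $n\ge K$, we have $|\xi-\xi_0|\lesssim\sqrt K\,q/n\le qn^{-1/2}$. Therefore

$$
\|\delta_s-p\|_4\le\|\xi\|_4\lesssim qn^{-1/2}. \tag{B.8}
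$$

The projection changes $p+\xi$ by at most

$$
|\xi|\mathbf 1\{|\xi|>q/4\}\le\min\{4\xi^2/q,\ 16|\xi|^3/q^2\}.
$$

Combining this with the bound on $\beta'$ gives

$$
\mathbb E^p(\delta_s-p)=\frac{\beta(p)}s-Kqn^{-3/2}+O(qn^{-3/2}), \tag{B.9}
$$

and also $\|\delta_s-p-\xi_0\|_2\lesssim\sqrt K\,q/n$.

Next, (B.8) implies

$$
\int_0^s\mathbb E^p|\delta_{s'}-p|\,ds'\lesssim q^{-2}(K+\sqrt n)\lesssim q^{-2}\sqrt{Kn}.
$$

The derivative of $1/\iota$ is $O(q^{-2})$ on $[q/2,3q/2]$, so

$$
\mathbb E^p\xi_0^2=\frac1{s^2}\int_0^s\mathbb E^p\frac1{\iota(\delta_{s'})}\,ds'=\frac1{s\iota(p)}+O(\sqrt K\,q^2n^{-3/2}).
$$

By the Cauchy–Schwarz inequality, the same expansion holds for $\delta_s-p$:

$$
\mathbb E^p(\delta_s-p)^2=\frac1{s\iota(p)}+O(\sqrt K\,q^2n^{-3/2}). \tag{B.10}
$$

*Step 2: Expansion of the losses.* We have $\ell_j(d)=r[(1+x_j)^\alpha-1]$, where $x_0=(d-p)/p$ and $x_1=-(d-p)/(1-p)$. For $d\in[q/2,3q/2]$, both $1+x_j$ lie in $[1/4,3]$. Hence

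$$
\ell_j(d)=\alpha r\Big[x_j+\frac{\alpha-1}2x_j^2+O(|x_j|^3)\Big].
$$

The definition of $\beta$ makes the two leading terms equal:

$$
\alpha r\Big[\frac{\beta(p)}p+\frac{\alpha-1}{2p^2\iota(p)}\Big]=\alpha r\Big[-\frac{\beta(p)}{1-p}+\frac{\alpha-1}{2(1-p)^2\iota(p)}\Big]=\Lambda .
$$

Substituting (B.8)–(B.10) therefore gives

$$
\mathbb E^p\ell_0(\delta_s)=\frac\Lambda s+\alpha r\,n^{-3/2}\Big[-\frac{Kq}p+O(\sqrt K)\Big],\qquad \mathbb E^p\ell_1(\delta_s)=\frac\Lambda s+O(Krq\,n^{-3/2}).
$$

Since $q/p\ge4/5$, we can fix $K$, depending only on $\alpha$, so that the bracket is negative. The stated bound follows from $r\lesssim q^\alpha$. Finally, $\Lambda/s\lesssim q^{\alpha+1}/n$, which proves the last claim. ∎

## References

Adusumilli, K. (2025): "Risk and Optimal Policies in Bandit Experiments," *Econometrica*, 93.

Blyth, C. R. (1951): "On Minimax Statistical Decision Procedures and Their Admissibility," *Annals of Mathematical Statistics*, 22.

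Goldenshluger, A. and A. Zeevi (2009): "Woodroofe's One-Armed Bandit Problem Revisited," *Annals of Applied Probability*, 19.

Hayashi, T. (2008): "Regret Aversion and Opportunity Dependence," *Journal of Economic Theory*, 139.

Kido, D. (2023): "Locally Asymptotically Minimax Statistical Treatment Rules Under Partial Identification," arXiv:2311.08958.

Kitagawa, T., S. Lee and C. Qiu (2022): "Treatment Choice with Nonlinear Regret," arXiv:2205.08586.

Kitagawa, T., S. Lee and C. Qiu (2023): "Treatment Choice, Mean Square Regret and Partial Identification," arXiv:2310.06242.

Lerche, H. R. (1986): "An Optimal Property of the Repeated Significance Test," *Proceedings of the National Academy of Sciences*, 83.

Mandelbaum, A. (1987): "Continuous Multi-Armed Bandits and Multiparameter Processes," *Annals of Probability*, 15.

Manski, C. F. (2007): "Minimax-Regret Treatment Choice with Missing Outcome Data," *Journal of Econometrics*, 139.

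Manski, C. F. (2009): "Diversified Treatment under Ambiguity," *International Economic Review*, 50.

Montiel Olea, J. L., C. Qiu and J. Stoye (2023): "Decision Theory for Treatment Choice Problems with Partial Identification," arXiv:2312.17623.

Montiel Olea, J. L., C. Qiu and J. Stoye (2026): "Local Asymptotics for Treatment Choice with Partial Identification," arXiv:2608.09027.

Qu, Y., H. Namkoong and A. Zeevi (2025): "A Broader View of Thompson Sampling," arXiv:2510.07208.

Russo, D. and B. Van Roy (2018): "Learning to Optimize via Information-Directed Sampling," *Operations Research*, 66.

Stoye, J. (2012): "Minimax Regret Treatment Choice with Covariates or with Limited Validity of Experiments," *Journal of Econometrics*, 166.

Yata, K. (2021): "Optimal Decision Rules Under Partial Identification," arXiv:2111.04926.
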